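\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Jump Rules That Guarantee Equilibria in Extended Mean Field Games with Singular Controls and Finite Fuel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which jump coefficients allow a general existence theorem for extended mean field games with singular controls, finite fuel and additive Brownian noise. Coefficients that depend on the state, the control or the law of the control require a jump rule, which says how simultaneous jumps may be interpolated, given the player's control and the law of the controls. We prove that some rule yields a relaxed equilibrium for all drifts, costs and initial laws if and only if the set of states a player can reach during a jump of the population does not depend on how the population's jump is interpolated. Some single-valued rule does so if and only if, in addition, this set is always a point. When the mean control has a constant coefficient and the player's coefficients are $C^2$ functions of finitely many moments of the control, the first condition says that each of them is a function of one monotone aggregate. In particular, an arbitrarily weak linear dependence on the net order flow defeats every rule.
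\end{abstract}

\section{Introduction}

In a mean field game (MFG) \cite{HMC,LL}, a representative player optimizes against a given population, whose law must then agree with her own. For singular controls, relaxed equilibria were constructed by Fu and Horst \cite{FH}, following the method of Lacker \cite{La}. Fu \cite{Fu} extended the theory to games in which the mean control itself drives the state, so that a player and the population can jump at the same instant. We consider the following MFG of this type:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
1.&\ \text{Given }(\mu,\nu),\text{ minimize }\mathbb E\Big[\int_0^Tf(t,X_t,Z_t,\nu_t,u_t)\,dt+g(X_T,Z_T,\nu_T)\Big]\text{ subject to}\\
&\ dX_t=b(t,X_t,Z_t,\nu_t,u_t)\,dt+\sigma\,dW_t+\eta(X_t,Z_t,\mu_t)\,dZ_t+\kappa(X_t,Z_t,\mu_t)\,d\overline\mu_t.\\
2.&\ \text{Find }(\mu,\nu)\text{ such that }\mu=\mathcal L(Z)\text{ and }\nu_t=\mathcal L(X_t,Z_t)\text{ for an optimizer in 1.}
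\end{aligned}\right.
\end{equation}
Here $u$ is a regular control, $Z$ is a non-decreasing control with values in $[0,m]^d$, and $\overline\mu_t$ is the mean of the marginal $\mu_t$.

In \cite{Fu} the jump coefficients are constant, and \cite[Remark 3.6(3)]{Fu} points out that the analysis there does not let them depend on the state, the control or the measure. Denkert and Horst \cite{DH2} allow dependence on the state and the control under a path-independence condition, but their jump terms do not involve the population. We ask how far the restriction in \cite{Fu} can be lifted.

Once $\eta$ or $\kappa$ is not constant, \eqref{MFG} needs a convention for simultaneous jumps. Equilibria are known to fail under particular conventions. In the execution games of \cite{SSZ,CN}, which use the midpoint price, they do not exist outside trivial cases unless a specific fee on block trades is added. Such an example leaves open whether another way of ordering the jumps would work. We therefore quantify over conventions. A \emph{jump rule} assigns to the player's control path and the law of the control paths a set of monotone interpolations, among which the player may choose. A rule is \emph{universal} if it yields an equilibrium for all drifts, costs and initial laws. For continuous coefficients that are Lipschitz in the state, we prove the following.
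\begin{itemize}
\item A universal rule exists if and only if the set of states that a player can reach during a jump of the population is independent of the path along which the population jumps (Theorem \ref{thm:main}).
\item A single-valued universal rule exists if and only if the outcome of a jump is independent of the interpolation altogether (Theorem \ref{thm:single}).
\item The first condition can be made explicit in four classes of models (Theorem \ref{thm:explicit}). If $\kappa$ is constant and $\eta$ is a $C^2$ function of finitely many moments of the control, it holds exactly when each column of $\eta$ is a function of one monotone aggregate. If $\kappa$ is constant, it holds for all $\eta(x,z)$ exactly when the columns of $\kappa$ lie on one ray. It always holds for a scalar control with interaction through the mean.
\end{itemize}
To our knowledge, these are the first necessary and sufficient conditions in this theory that range over conventions. They show that simultaneous jumps in different directions, which in \cite{Fu} obstruct only tightness, can obstruct existence itself.

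Our interpolations are graph completions in the sense of Bressan and Rampazzo \cite{BR1}, and are close to the two-layer parametrisations of \cite{DH1}. The role of commuting vector fields in making an impulsive equation unambiguous is classical \cite{BR2}. Letting the player choose the interpolation follows the minimal jump costs of \cite{DH1,DH2}. Simon and Zame \cite{SZ} showed that a discontinuous game has an equilibrium if the tie-breaking rule may be adapted to the game. Our question has the quantifiers in the opposite order, although forcing a tie whose resolution decides the players' incentives is in their spirit. The main difficulty is that a rule need not be continuous and may recognize the game from the law of the controls. We overcome it by using two games. The second is built from an equilibrium of the first so that the rule cannot tell them apart.

We treat finite fuel and exact equilibria only, and we omit the Poisson term of \cite{Fu}. Section \ref{sec:mot} gives two examples and Section \ref{sec:model} states the results. Existence is proved in Section \ref{sec:ex}, non-existence in Section \ref{sec:non}, and the explicit criteria in Section \ref{sec:explicit}.

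\section{Motivation}\label{sec:mot}

\subsection{Portfolio Liquidation with Flow-Dependent Fills}\label{sec:liq}

Let $Z^1$ and $Z^2$ be cumulative buy and sell orders, as in \cite[Section 2.1]{Fu}. Suppose that the quantity received for a buy order depends on the order flow of the population, so that the inventory satisfies $dX_t=\alpha(\mu_t)\,dZ^1_t-dZ^2_t$. For $\epsilon>0$, compare
\[
\alpha^{\rm vol}(\mu_t)=1+\epsilon(\overline\mu^1_t+\overline\mu^2_t)\qquad\text{and}\qquad\alpha^{\rm net}(\mu_t)=1+\epsilon(\overline\mu^1_t-\overline\mu^2_t).
\]
Let the population buy and sell the amount $m$ at the same instant. Then $\alpha^{\rm vol}$ runs through $[1,1+2\epsilon m]$ in whatever order the trades are processed. In contrast, $\alpha^{\rm net}$ runs through $[1,1+\epsilon m]$ if purchases come first, and through $[1-\epsilon m,1]$ if sales come first. By our results, the first model has a universal rule but no single-valued one. The second has no universal rule, however small $\epsilon$ is.

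\subsection{Exhaustible Resources with Non-Linear Impact}

Let $Z$ be the cumulative extraction of one resource, as in \cite[Section 2.2]{Fu}. Let the price $P$ and the revenue $R$ satisfy
\[
dP_t=(a_0-a_1P_t)\,dt+\sigma\,dW_t-\eta_0(P_t)\,dZ_t-\kappa_0(P_t)\,d\overline\mu_t,\qquad dR_t=P_t\,dZ_t.
\]
For any Lipschitz $\eta_0,\kappa_0$ there is a universal rule, by Theorem \ref{thm:explicit}(3). A scalar control is not enough by itself, however. If the amount recovered follows $dX_t=(1+\epsilon\operatorname{Var}\mu_t)\,dZ_t$, then Theorem \ref{thm:explicit}(1) shows that no rule is universal.

\section{Extended MFGs with a Jump Rule}\label{sec:model}

\textbf{Space and Order.} Fix $T,m\in(0,\infty)$ and $d,n\ge1$. Let $K=[0,m]^d$ be ordered componentwise, and let $|\cdot|$ be the $\ell^1$ norm. Equip $\mathcal M=\mathcal P(K)$ with the Wasserstein metric $\mathcal W_1$. Write $\rho\preceq\rho'$ if some coupling of $\rho,\rho'$ is carried by $\{z\le z'\}$. This is a closed partial order, and
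\begin{equation}\label{height}
\mathcal W_1(\rho,\rho')=|\overline{\rho'}|-|\overline\rho|\qquad\text{if }\rho\preceq\rho'.
\end{equation}
We call a path \emph{monotone} if it is continuous and non-decreasing. A \emph{passage} is a monotone path $\gamma:[0,1]\to\mathcal M$.

Let $\mathcal Z$ be the set of non-decreasing c\`adl\`ag $z:[0,T]\to K$, with $z_{0-}=0$. It is compact for the metric $\int_0^T|z_t-z'_t|\,dt+|z_T-z'_T|$, and convergence means convergence at $T$ and at the continuity points of the limit in $(0,T)$. Hence $\mu^k\to\mu$ in $\mathcal P(\mathcal Z)$ implies $\mu^k_t\to\mu_t$ for a.e.\ $t$ and for $t=T$.

\textbf{Curves.} The \emph{height} of $(t,z,\rho)\in[0,T]\times K\times\mathcal M$ is $H=t+|z|+|\overline\rho|$. Put $S=T+2dm$. A \emph{curve} is a monotone path $c=(\tau,\hat z,\hat\mu)$ on $[0,S]$ with
\[
c(0)=(0,0,\delta_0),\qquad\tau(S)=T,\qquad H(c(s))=s\wedge H(c(S)).
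\]
By \eqref{height}, curves are $1$-Lipschitz, so they form a compact set $\mathcal C$ in the uniform topology. Every monotone path from $(0,0,\delta_0)$ to $\{t=T\}$ becomes a curve when parametrised by height. This operation preserves uniform convergence, by compactness of $\mathcal C$.

Let $s_t=\max\{s:\tau(s)\le t\}$. The curve $c$ \emph{completes} $(z,\mu)\in\mathcal Z\times\mathcal P(\mathcal Z)$ if $c(s_t)=(t,z_t,\mu_t)$ for all $t$. In that case, it crosses time $t$ during the parameter interval
\[
I_t=\big[\,t+|z_{t-}|+|\overline\mu_{t-}|,\ t+|z_t|+|\overline\mu_t|\,\big].
\]

\begin{definition}\label{def:rule}
A \emph{jump rule} $\Phi$ assigns to each $(z,\mu)\in\mathcal Z\times\mathcal P(\mathcal Z)$ a non-empty set $\Phi(z,\mu)$ of completions of $(z,\mu)$, in such a way that $\Phi(\cdot,\mu)$ has a Borel selection for each $\mu$. It is \emph{single-valued} if all these sets are singletons.
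\end{definition}

The \emph{Marcus rule} joins $z_{t-}$ to $z_t$ linearly and lets the population follow the $\mu$-law of the same linear interpolation. Other examples let the player move first or last, or let the population trade at equal speeds. The \emph{maximal rule} allows all completions.

\textbf{Assumptions.} The jump coefficients are fixed throughout and satisfy $\mathcal A_1$. The \emph{data} of a game are $(N,U,\lambda,b,\sigma,f,g)$ as in $\mathcal A_2$ and $\mathcal A_3$.
\begin{itemize}
\item[$\mathcal A_1$.] $\eta,\kappa:\R^n\times K\times\mathcal M\to\R^{n\times d}$ are continuous, and Lipschitz in $x$ uniformly in the other arguments.
\item[$\mathcal A_2$.] $N\ge n$, $\sigma\in\R^{N\times N}$, and $U$ is a compact metric space. The drift $b:[0,T]\times\R^N\times K\times\mathcal P(\R^N\times K)\times U\to\R^N$ is continuous and uniformly Lipschitz in $x$, with $|b|\le C(1+|x|)$.
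\item[$\mathcal A_3$.] $f$ and $g$ are continuous, and $|f|+|g|\le C(1+|x|^p)$ for some $p\ge1$. The initial law $\lambda\in\mathcal P(\R^N)$ has a finite $p$-th moment.
\end{itemize}
Spaces of measures carry the weak topology. The coefficients $\eta,\kappa$ read and move only the first $n$ coordinates of the state. We call the other $N-n$ coordinates \emph{private}.

\textbf{State and Filtration.} Let $\mathcal U$ be the compact set of measures $Q_t(du)dt$ on $[0,T]\times U$ with Lebesgue first marginal. Let $(\xi,W,Q,c,\hat X)$ be the coordinates on
\[
\Omega=\R^N\times C([0,T];\R^N)\times\mathcal U\times\mathcal C\times C([0,S];\R^N).
\]
Put $X_t=\hat X(s_t)$ and $Z_t=\hat z(s_t)$. Let $\mathcal F_t$ be generated by $\xi$, $W_{\cdot\wedge t}$, $Q|_{[0,t]\times U}$ and $c(\cdot\wedge s_t)$. For a measurable flow $\nu$, the state equation is
\begin{equation}\label{state}
\hat X(s)=\xi+\int_0^{\tau(s)}\!\!\int_Ub(t,X_t,Z_t,\nu_t,u)\,Q_t(du)dt+\sigma W_{\tau(s)}+\int_0^s\eta(\hat X,\hat z,\hat\mu)\,d\hat z+\int_0^s\kappa(\hat X,\hat z,\hat\mu)\,d\overline{\hat\mu}.
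\end{equation}
After the substitution $t=\tau(r)$, this is a Lipschitz Carath\'eodory ODE for $\hat X-\sigma W\circ\tau$. It has a unique solution, which is non-anticipative. By Gr\"onwall's inequality there is a constant $C_0$, independent of $(Q,c,\nu)$, such that
\begin{equation}\label{bound}
\hat X-\sigma W\circ\tau\ \text{ starts at }\xi\text{ and is Lipschitz with constant }C_0(1+|\xi|+\|W\|_\infty).
\end{equation}

\begin{definition}\label{def:control}
A law $\PP$ on $\Omega$ is a \emph{relaxed control} for $(\Phi,\mu,\nu)$ if
\begin{enumerate}
\item $\xi$ has law $\lambda$ and $W$ is a standard $(\mathcal F_t)$-Brownian motion;
\item $c\in\Phi(Z,\mu)$ a.s.;
\item \eqref{state} holds a.s.
\end{enumerate}
Its cost is $J(\PP;\nu)=\mathbb E^\PP\big[\int_0^T\int_Uf(t,X_t,Z_t,\nu_t,u)\,Q_t(du)dt+g(X_T,Z_T,\nu_T)\big]$. It is an \emph{equilibrium} if it is a relaxed control of minimal cost for $\mu^\PP=\PP\circ Z^{-1}$ and $\nu^\PP_t=\PP\circ(X_t,Z_t)^{-1}$. A rule is \emph{universal} if an equilibrium exists for all data satisfying $\mathcal A_2$ and $\mathcal A_3$.
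\end{definition}

\textbf{Outcome Sets.} A monotone path $(\zeta,\varrho):[0,1]\to K\times\mathcal M$ \emph{steers} $x\in\R^n$ to $y(1)$, where
\begin{equation}\label{jump}
dy=\eta(y,\zeta,\varrho)\,d\zeta+\kappa(y,\zeta,\varrho)\,d\overline\varrho,\qquad y(0)=x.
\end{equation}
The end point does not depend on the parametrisation. For $z\le z'$ and a passage $\gamma$, an \emph{interpolation along $\gamma$} is a monotone path $(\zeta,\varrho)$ from $(z,\gamma(0))$ to $(z',\gamma(1))$ such that $\varrho$ stays in the image of $\gamma$. Let $\mathcal O(x,z,z';\gamma)$ be the set of points to which these interpolations steer $x$. Consider two conditions on $(\eta,\kappa)$.
\begin{itemize}
\item[(O)] For all $x$ and $z\le z'$, the set $\mathcal O(x,z,z';\gamma)$ depends on $\gamma$ only through $\gamma(0)$ and $\gamma(1)$.
\item[(C)] Condition (O) holds, and each of these sets is a single point.
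\end{itemize}

\begin{theorem}[Arbitrary rules]\label{thm:main}
Under $\mathcal A_1$, the following are equivalent: \emph{(i)} some jump rule is universal; \emph{(ii)} condition \emph{(O)} holds; \emph{(iii)} the maximal rule is universal. If \emph{(O)} fails, then for each rule there is a game with $N=n+2$, $\sigma=0$ and bounded costs that has no equilibrium.
\end{theorem}

\begin{theorem}[Single-valued rules]\label{thm:single}
Under $\mathcal A_1$, some single-valued rule is universal if and only if \emph{(C)} holds. In that case the Marcus rule is universal.
\end{theorem}

We say that vectors \emph{lie on one ray} if they all belong to $\R_+w$ for some $w$. Subscripts denote columns of matrices.

\begin{theorem}[Explicit criteria]\label{thm:explicit}
Assume $\mathcal A_1$.
\begin{enumerate}
\item[(1)] Let $\kappa$ be constant and $\eta_j=G_j(\int\psi\,d\rho)$, where $\psi\in C(K;\R^{d'})$ and $G_j\in C^2(\R^{d'};\R^n)$. Then \emph{(C)} holds if and only if $\eta$ is constant. Condition \emph{(O)} is equivalent to each of the following.
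\begin{enumerate}
\item[(a)] For each $j$ and $\rho$, the vectors $DG_j(\int\psi\,d\rho)(\psi(z')-\psi(z))$, $z\le z'$, lie on one ray.
\item[(b)] For each $j$, $\eta_j=\phi_j\circ\ell_j$ with $\phi_j$ continuous and $\ell_j:\mathcal M\to\R$ continuous and non-decreasing.
\end{enumerate}
\item[(2)] Let $\kappa$ be constant. Then \emph{(O)} holds for every $\eta=\eta(x,z)$ satisfying $\mathcal A_1$ if and only if the columns of $\kappa$ lie on one ray.
\item[(3)] If $d=1$ and $\eta,\kappa$ depend on $\rho$ only through $\overline\rho$, then \emph{(O)} holds.
\item[(4)] Let $\eta=V(x)$ and $\kappa=\beta V(x)$, with $V$ smooth and $\beta\in\R$. If $\beta=0$, then \emph{(O)} holds. If $\beta\ne0$, then \emph{(O)} and \emph{(C)} are both equivalent to $[V_i,V_j]=0$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{remark}
(1). The constant coefficients of \cite{Fu} satisfy (C). In the class of Theorem \ref{thm:explicit}(1), they are the only ones with a single-valued universal rule.

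(2). The execution cost $\int h(X)\cdot d(Z+\beta\overline\mu)$ of \cite{Fu} can be kept as a state coordinate, on which $g$ may then depend freely. For smooth Lipschitz $h$ this is the case $V_j=(\mathbf e_j,h_j)$. With any spillover $\beta\ne0$, a universal rule therefore exists exactly when $h$ is a gradient. For $\beta=0$ no such condition is needed, in agreement with \cite{DH2}.

(3). Rules need not be local in time, non-anticipative or continuous. In our counterexamples the first $n$ coordinates start at a fixed point and have no drift or noise. The negative results are thus unchanged if a rule may also depend on the initial value, drift and noise of these coordinates. A rule may not read the private coordinates or the law of the state, and fees on block trades as in \cite{CN} are not rules in our sense.

(4). The maximal rule lets every player place herself ahead of the crowd, so it does not describe a common queue. Theorem \ref{thm:single} shows that, outside (C), a universal rule must leave the players some choice.
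\end{remark}

\section{Existence of Equilibria}\label{sec:ex}

In this section the data are fixed and the rule is maximal. Let $\mathcal K$ be the set of laws on $\Omega$ under which $\xi\sim\lambda$, $W$ is a Brownian motion independent of $\xi$, and \eqref{bound} holds a.s. For $\PP\in\mathcal K$, let $\mathcal R(\PP)\subset\mathcal K$ be the set of relaxed controls for $(\mu^\PP,\nu^\PP)$. The first lemma does not use (O).

\begin{lemma}\label{lem:closed}
The set $\mathcal K$ is convex and compact, and $(\PP,\QQ)\mapsto J(\QQ;\nu^\PP)$ is continuous on $\mathcal K^2$. The map $\mathcal R$ has non-empty convex values and a closed graph.
\end{lemma}

\begin{proof}
Condition \eqref{bound} defines a closed subset of $\Omega$. By the Arzel\`a--Ascoli theorem, its part over a compact set of values of $(\xi,W)$ is compact. Hence $\mathcal K$ is closed and tight. The conditions defining $\mathcal K$ and $\mathcal R(\PP)$ are preserved by mixtures, and $Z=0$ with a constant $u$ gives an element of $\mathcal R(\PP)$.

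Let $\PP^k\to\PP$ and $\QQ^k\to\QQ$ in $\mathcal K$. Call $t$ \emph{regular} if $\tau^{-1}(t)$ is a.s.\ a single point under both $\PP$ and $\QQ$. By Fubini's theorem, a.e.\ $t$ is regular. Lemma \ref{lem:cont}(1) gives $\mu^{\PP^k}\to\mu^\PP$, and $\nu_t^{\PP^k}\to\nu_t^\PP$ for regular $t$ and for $t=T$. Realise $\QQ^k\to\QQ$ as a.s.\ convergence by Skorokhod's theorem. The pathwise costs converge by Lemma \ref{lem:cont}(2). They are bounded by $C(1+|\xi|^p+\|W\|_\infty^p)$, whose law is fixed and has finite mean. So the expected costs converge.

Suppose also that $\QQ^k\in\mathcal R(\PP^k)$. Items 2 and 3 of Definition \ref{def:control} pass to the limit by Lemma \ref{lem:cont}(1) and (3). For regular $t$, the generators of $\mathcal F_t$ are $\QQ$-a.s.\ continuous on $\Omega$. Their independence of $W_{t+\cdot}-W_t$ therefore passes to the limit too. For any other $t<T$, take regular $t'\downarrow t$ and use $\mathcal F_t\subset\mathcal F_{t'}$. Thus $\QQ\in\mathcal R(\PP)$.
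\end{proof}

The next lemma shows that a player keeps her options when the population is perturbed.

\begin{lemma}\label{lem:approx}
Assume \emph{(O)}. Let $\PP^k\to\PP$ in $\mathcal K$ and $\QQ\in\mathcal R(\PP)$. Along a subsequence, there are $\QQ^k\in\mathcal R(\PP^k)$ with $J(\QQ^k;\nu^{\PP^k})\to J(\QQ;\nu^\PP)$.
\end{lemma}

\begin{proof}
Write $\mu^k=\mu^{\PP^k}$ and $\mu=\mu^\PP$. Choose completions $(\theta^k,0,\gamma^k)$ of $(0,\mu^k)$. Along a subsequence they converge uniformly to a completion $(\theta,0,\gamma)$ of $(0,\mu)$. Their final heights $h_k=T+|\overline\mu^k_T|$ converge to $h=T+|\overline\mu_T|$.

\textbf{Step 1: moving the control onto $\gamma$.} Let $t$ be one of the countably many jump times of $(\mu_t)$, and let $\gamma_t$ be the passage traced by $\gamma$ on $\theta^{-1}(t)$. Under $\QQ$, the piece $c|_{I_t}$ steers the first $n$ coordinates of $X_{t-}$ to those of $X_t$, where $X_{0-}=\xi$. By (O), some interpolation along $\gamma_t$ from $Z_{t-}$ to $Z_t$ does the same.

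Parametrised proportionally to height, the interpolations along $\gamma_t$ form a compact set. The relation ``steers $x$ to $x'$'' is closed by Lemma \ref{lem:cont}(3). The Kuratowski--Ryll-Nardzewski theorem \cite[Theorem 18.13]{AB} therefore provides such an interpolation as a Borel function of $(X_{t-},X_t,Z_{t-},Z_t)$. Substitute it for $c|_{I_t}$ at every such $t$. The new curve is adapted, and $(X,Z)$ is unchanged by Lemma \ref{lem:patch}. So, without changing the cost, we may assume that
\[
(\tau,\hat\mu)=(\theta,\gamma)\circ r,\qquad\text{where }r=\tau+|\overline{\hat\mu}|\text{ maps }[0,S]\text{ monotonically onto }[0,h].
\]

\textbf{Step 2: transfer to $\gamma^k$.} Let $c^k$ be the curve obtained by parametrising
\[
s\mapsto\big(\theta^k(h_kr(s)/h),\ \hat z(s),\ \gamma^k(h_kr(s)/h)\big)
\]
by height. Since $r$ is onto, $c^k$ completes $(Z^k,\mu^k)$ for some $Z^k\in\mathcal Z$. Moreover, $c^k\to c$ uniformly. The deterministic numbers
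\[
\delta_k=\sup_{0\le r\le h}|\theta^k(h_kr/h)-\theta(r)|
\]
tend to $0$. The part of $c^k$ up to time $t$ is a Borel function of the part of $c$ up to time $(t+\delta_k)\wedge T$.

Continue $W$ beyond $T$ with independent increments, and put $W^k_t=W_{t+\delta_k}-W_{\delta_k}$. Then $W^k$ is a Brownian motion for the filtration shifted by $\delta_k$, and $(\xi,Q,c^k)$ is adapted to that filtration. Let $\hat X^k$ solve \eqref{state} for $(\xi,W^k,Q,c^k,\nu^{\PP^k})$. The law $\QQ^k$ of $(\xi,W^k,Q,c^k,\hat X^k)$ lies in $\mathcal R(\PP^k)$. These tuples converge a.s.\ by Lemma \ref{lem:cont}(3), and the costs converge by Lemma \ref{lem:closed}.
\end{proof}

\begin{proof}[Proof of the existence statements in Theorems \ref{thm:main} and \ref{thm:single}]
Assume (O), and let $\mathcal R^*(\PP)$ be the set of minimizers of $J(\cdot;\nu^\PP)$ in $\mathcal R(\PP)$. It is non-empty and convex by Lemma \ref{lem:closed}. Suppose that $\PP^k\to\PP$ and $\mathcal R^*(\PP^k)\ni\QQ_*^k\to\QQ_*$. Then $\QQ_*\in\mathcal R(\PP)$. For $\QQ\in\mathcal R(\PP)$, Lemma \ref{lem:approx} gives, along a subsequence,
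\[
J(\QQ_*;\nu^\PP)=\lim_kJ(\QQ_*^k;\nu^{\PP^k})\le\lim_kJ(\QQ^k;\nu^{\PP^k})=J(\QQ;\nu^\PP).
\]
So $\mathcal R^*$ has a closed graph. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB} yields $\PP\in\mathcal R^*(\PP)$. This proves (ii)$\Rightarrow$(iii) in Theorem \ref{thm:main}, and (iii)$\Rightarrow$(i) is trivial.

If (C) holds, replace $c$ in this equilibrium by the Marcus completion of $(Z,\mu^\PP)$. It is adapted, and $(X,Z)$ is unchanged by Lemma \ref{lem:patch}. Every control for the Marcus rule is also a control for the maximal rule. Hence we obtain an equilibrium for the Marcus rule.
\end{proof}

\section{Non-Existence of Equilibria}\label{sec:non}

\subsection{Building Blocks}

Choose the unit of time so that $T=4$. All games below have $N=n+2$, $\sigma=0$ and $U=[0,1]$. The first $n$ coordinates start at a fixed point $x_0$ and have no drift. In this section $X$ denotes these coordinates only.

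\textbf{Types.} The first private coordinate is constant and encodes a type $(\iota,\mathsf p)\in\{0,1,2\}\times\mathcal Z$. This compact metric space is a continuous image of the Cantor set, and every law on it lifts through a Borel section. Bounded costs that are continuous in the type extend from the Cantor set to $\R$ by Tietze's theorem. So any law of types and any such costs give admissible data.

The type is known at time $0$. A player can therefore change her strategy for one value of $\iota$ and keep it for the others. She can also follow any plan in $\mathcal Z$ that is a Borel function of her type, by the selection in Definition \ref{def:rule}.

\textbf{Entry.} The second private coordinate is $e_t=\int_0^t2(1-r)^+u_r\,dr$. It is constant after time $1$, and its final value $e$ can be any number in $[0,1]$. Let $\pi_t$ be the population mean of $e_t$, and put $\pi=\pi_1$. After truncating $e_t$ to $[0,1]$, $\pi_t$ is a continuous function of $\nu_t$.

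\textbf{Tracking.} The function
\[
\varphi(t,z;\mathsf p)=\sum_{j=1}^d\Big(\int_0^t(\mathsf p^j_r-z_j)^+dr+\int_t^4(z_j-\mathsf p^j_r)^+dr\Big)
\]
is continuous on $[0,4]\times K\times\mathcal Z$. For $0<t<4$ it vanishes exactly when $\mathsf p_{t-}\le z\le\mathsf p_t$. Let $\mathsf p^\pi\in\mathcal Z$ depend continuously on the type and on $\pi\in[0,1]$, and suppose its restriction to $[0,2)$ does not depend on $\pi$. Put
\[
D(\mathsf p^\pi)=\int_0^4\varphi(t,Z_t;\mathsf p^{\pi_t})\,dt+|Z_4-\mathsf p_4^\pi|.
\]
Then $0\le D\le D_0:=17dm$, and $D(\mathsf p^\pi)=0$ if and only if $Z=\mathsf p^\pi$.

\textbf{Compression.} For $\pi\in(0,1]$, let $\varsigma_\pi$ be the piecewise linear homeomorphism of $[0,4]$ that is the identity on $[0,2]$ and maps $2+\pi$ to $3$ and $4$ to $4$. Let $\varsigma_0(t)=t$ on $[0,2)$ and $\varsigma_0(t)=3+(t-2)/2$ on $[2,4]$. The map $(\mathsf p,\pi)\mapsto\mathsf p\circ\varsigma_\pi$ is continuous from $\mathcal Z\times[0,1]$ to $\mathcal Z$, as one sees from pointwise convergence at all but countably many times. It compresses the part of $\mathsf p$ on $[2,3]$ into an interval of length $\pi$, and into a jump if $\pi=0$.

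\textbf{Schedules.} Given $(x,z,\rho)$, the \emph{approach} is the path $r\mapsto(rz,(1-r)\delta_0+r\rho)$. Solving \eqref{jump} backwards, we choose $x_0$ so that the approach steers $x_0$ to $x$. Let $(\zeta,\gamma)$ be a monotone path starting at $(z,\rho)$. Its \emph{schedule} is the path on $[0,4]$ that rests on $[0,1]$, follows the approach on $[1,2]$, follows $(\zeta,\gamma)$ on $[2,3]$, and rests on $[3,4]$.

Every monotone $\Gamma:[0,4]\to\mathcal M$ is the flow of marginals of some law on $\mathcal Z$; see \cite{KK}. Indeed, glue ordered couplings along dyadic grids and take a limit point in the compact space $\mathcal P(\mathcal Z)$. Its marginals agree with $\Gamma$ at a.e.\ $t$ and at $t=4$, hence everywhere by right continuity.

\subsection{Arbitrary Rules}

Suppose that (O) fails. Then for some $x$ and $z\le z'$, some passage from $\rho$ to $\rho'\neq\rho$ has a different outcome set from the \emph{mixture passage} $r\mapsto(1-r)\rho+r\rho'$. Name these two passages $\gamma^+$ and $\gamma^-$ so that there is a point
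\[
y\in\mathcal O(x,z,z';\gamma^+)\setminus\mathcal O(x,z,z';\gamma^-).
\]
After reparametrising $\gamma^+$, some path $(\zeta^+,\gamma^+)$ with $\zeta^+$ going from $z$ to $z'$ steers $x$ to $y$. Let $(z^+,\Gamma^+)$ be its schedule, and define $\Gamma^-$ from $\gamma^-$ in the same way.

There are random paths $Z^\pm\in\mathcal Z$ with marginals $\Gamma^\pm$ that agree outside $[2,3)$. To see this, first realise the flow that does not come from the mixture passage by a process $Z$. The other passage has the form $(1-r(s))\rho+r(s)\rho'$ with $r$ monotone. Realise it by modifying $Z$ on $[2,3)$: stay at $Z_2$, and jump to $Z_3$ at an independent time with distribution function $r(\cdot-2)$. Let $\mu^{\pm,\pi}$ be the law of $Z^\pm\circ\varsigma_\pi$. Then
\begin{equation}\label{same}
\mu^{+,0}=\mu^{-,0}.
\end{equation}
Define the \emph{loss} of a curve by
\[
L(c)=\int_1^2(t-1)(2-t)\,|Z_t-(t-1)z|\,dt+|Z_4-z'|+|X_4-y|\wedge1.
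\]
It is continuous on $\mathcal C$ by Lemma \ref{lem:cont}.

\begin{lemma}\label{lem:gap}
There are $a>0$ and $\varepsilon\in(0,1)$ such that, for all $\pi\in(0,1]$ and $\mu'\in\mathcal P(\mathcal Z)$:
\begin{itemize}
\item[$(+)$] every completion of $\big(z^+\circ\varsigma_\pi,\ (1-\varepsilon)\mu^{+,\pi}+\varepsilon\mu'\big)$ has $L<a$;
\item[$(-)$] for every $\tilde z\in\mathcal Z$, every completion of $\big(\tilde z,\ (1-\varepsilon)\mu^{-,\pi}+\varepsilon\mu'\big)$ has $L\ge3a$.
\end{itemize}
\end{lemma}

\begin{proof}
Applying $\varsigma_\pi$ to the time component of a curve does not change $L$. So we may take $\pi=1$. The functions
\[
\Delta^\pm(c)=\sup_s\mathcal W_1\big(\hat\mu(s),\Gamma^\pm_{\tau(s)}\big)
\]
are continuous on $\mathcal C$.

Suppose that $\Delta^-(c)=0$ and $L(c)=0$. Until it first reaches time $2$, the curve $c$ rests and then follows the approach. Afterwards it is an interpolation from $z$ to $z'$ along $\gamma^-$ that steers $x$ to $y$. This contradicts the choice of $y$. By compactness, there are $a,\varepsilon_0>0$ such that $L\ge3a$ on $\{\Delta^-\le\varepsilon_0\}$.

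Since $z^+$ is continuous, all completions of $(z^+,\mu)$, for any $\mu$, lie in the compact set $\{\hat z=z^+\circ\tau\}$. On this set, $\Delta^+=0$ implies $L=0$. After decreasing $\varepsilon_0$, we have $L<a$ on its intersection with $\{\Delta^+\le\varepsilon_0\}$.

Finally, let $\mu=(1-\varepsilon)\mu^{\pm,1}+\varepsilon\mu'$. Both $\mu_{t-}$ and $\mu_t$ are within $dm\varepsilon$ of $\Gamma^\pm_t$. If $c$ is a completion and $\tau(s)=t$, then $\mu_{t-}\preceq\hat\mu(s)\preceq\mu_t$. So \eqref{height} gives $\Delta^\pm(c)\le3dm\varepsilon$. It remains to choose $\varepsilon<1$ with $3dm\varepsilon\le\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of the non-existence statement in Theorem \ref{thm:main}]
Fix a rule $\Phi$, and put
\[
v(\mu)=\inf\{L(c):\ c\in\Phi(\tilde z,\mu),\ \tilde z\in\mathcal Z\}.
\]
In both games below, $\iota=0$ with probability $1-\varepsilon$ and $\iota=1$ with probability $\varepsilon$. Players with $\iota=0$ pay $D(\mathsf p\circ\varsigma_\pi)+e$. They can attain cost $0$, so in any equilibrium they have $e=0$ and $Z=\mathsf p\circ\varsigma_\pi$ a.s. The products of $e$ and $L$ used below are admissible costs, since $e_t=e$ for $t\ge1$.

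\textbf{Step 1: the rule must offer a small loss at the tie.} In the first game, let $\mathsf p$ have the law of $Z^+$. Players with $\iota=1$ pay
\[
(1-e)L+ea.
\]
If this game has no equilibrium, we are done. Otherwise fix one. Its law of controls is $\mu^*=(1-\varepsilon)\mu^{+,\pi}+\varepsilon\mu'$, where $\mu'$ is the law of $Z$ given $\iota=1$.

For $\iota=1$, the cost is at least $(1-e)v(\mu^*)+ea\ge v(\mu^*)\wedge a$. Deterministic strategies come arbitrarily close to $v(\mu^*)\wedge a$. Hence
\begin{equation}\label{indiff}
(1-e)v(\mu^*)+ea=v(\mu^*)\wedge a\qquad\text{a.s. on }\{\iota=1\}.
\end{equation}
If $\pi>0$, Lemma \ref{lem:gap}$(+)$ gives $v(\mu^*)<a$. Then \eqref{indiff} forces $e=0$ a.s., contradicting $\pi>0$. So $\pi=0$ and $e=0$ a.s., and \eqref{indiff} gives
\begin{equation}\label{first}
\mu^*=(1-\varepsilon)\mu^{+,0}+\varepsilon\mu',\qquad v(\mu^*)\le a.
\end{equation}

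\textbf{Step 2: this offer destroys equilibrium in a second game.} Now let $\mathsf p$ have the law of $Z^-$ given $\iota=0$, and the law $\mu'$ given $\iota=1$. Players with $\iota=1$ pay
\[
\frac a{2D_0}D(\mathsf p)+e(L-2a).
\]
They can attain cost $0$ by taking $e=0$ and $Z=\mathsf p$. Suppose there is an equilibrium. Its law of controls has the form $\mu=(1-\varepsilon)\mu^{-,\pi}+\varepsilon\mu''$.

If $\pi>0$, Lemma \ref{lem:gap}$(-)$ shows that the cost for $\iota=1$ is at least $ea$. Optimality then forces $e=0$ a.s., a contradiction. So $\pi=0$ and $e=0$ a.s. The cost for $\iota=1$ is then a positive multiple of $D(\mathsf p)$, so it must vanish. Thus $Z=\mathsf p$ on $\{\iota=1\}$, and $\mu''=\mu'$. By \eqref{same} and \eqref{first}, $\mu=\mu^*$.

By \eqref{first}, there are $\tilde z$ and $c\in\Phi(\tilde z,\mu)$ with $L(c)<3a/2$. Choosing this curve and $e=1$ costs less than $a/2+3a/2-2a=0$. This contradicts optimality, so the second game has no equilibrium.
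\end{proof}

\subsection{Single-Valued Rules}

\begin{proof}[Proof of necessity in Theorem \ref{thm:single}]
Let $\Phi$ be single-valued and universal. By Theorem \ref{thm:main}, (O) holds. Suppose that some outcome set contains two points.

\textbf{Step 1: reduction to two moves.} Divide each coordinate of $z'-z$, and the passage, into $M$ steps of equal height. A \emph{staircase} performs these steps one at a time, preserving their order within each of the $d+1$ kinds. As $M\to\infty$, staircases approximate any interpolation uniformly up to parametrisation: perform each step when the interpolation reaches the corresponding level. By Lemma \ref{lem:cont}(3), for large $M$ two staircases have different outcomes.

Any two staircases are linked by exchanges of adjacent steps of different kinds. One such exchange changes the outcome, and hence changes the state directly after the two steps. Keep only these two steps, and rename $x,z,z',\gamma$ accordingly, with $\gamma$ going from $\rho$ to $\rho'$. We obtain two interpolations that steer $x$ to points $y_1\ne y_2$. Each consists of a move of the player, then $\gamma$, then another move of the player, where some of these pieces may be constant. Let $B_1,B_2$ be disjoint closed balls of positive radius centred at $y_1,y_2$.

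\textbf{Step 2: both balls can be reached cheaply.} Let $(z^\circ,\Gamma^\circ)$ rest on $[0,1]$, follow the approach on $[1,2]$, equal $(z,\rho)$ on $[2,3)$, and equal $(z',\rho')$ on $[3,4]$. Let $\mu^\circ$ be a law with marginals $\Gamma^\circ$. It is obtained by freezing a realisation of the schedule of $\gamma$ on $[2,3)$. For $\delta\le1/2$, let $z^{i,\delta}$ be the continuous control that equals $z^\circ$ outside $[3-\delta,3+\delta]$ and makes the player's two moves from the $i$-th interpolation on $[3-\delta,3]$ and $[3,3+\delta]$.

We claim that for some $\varepsilon\in(0,1)$, all $\delta$ and all $\mu'$, every completion of $(z^{i,\delta},(1-\varepsilon)\mu^\circ+\varepsilon\mu')$ has $X_4\in B_i$. A change of time fixing $[0,2]$, $3$ and $4$ reduces the claim to $\delta=1/2$. If it were false, we would find $i$ and completions with $\varepsilon\to0$ and $X_4\notin B_i$. A limit point of these curves completes $(z^{i,1/2},\mu^\circ)$. At time $3$ its control is constant, while the population follows some passage from $\rho$ to $\rho'$. By (O), this passage has the same effect as $\gamma$. So the limit has $X_4=y_i$, which contradicts Lemma \ref{lem:cont}(3).

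\textbf{Step 3: the game.} With probability $1-\varepsilon$, let $\iota=0$, $\mathsf p\sim\mu^\circ$, and let the cost be $D(\mathsf p)$. For $i=1,2$, with probability $\varepsilon/2$, let $\iota=i$ and let the cost be
\[
D(z^\circ)+\operatorname{dist}(X_4,B_i)\wedge1.
\]
In an equilibrium, $\mu=(1-\varepsilon)\mu^\circ+\varepsilon\mu'$ for some $\mu'$. By Step 2, the cost of $z^{i,\delta}$ for $\iota=i$ tends to $0$ as $\delta\to0$. So these players have cost $0$, which means $Z=z^\circ$ and $X_4\in B_i$. But $\Phi(z^\circ,\mu)$ is a single curve, and it cannot lead into both $B_1$ and $B_2$.
\end{proof}

\section{Explicit Criteria}\label{sec:explicit}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(1)]
In this case
\begin{equation}\label{hull}
\mathcal O(x,z,z';\gamma)=x+\kappa\big(\overline\gamma(1)-\overline\gamma(0)\big)+\sum_j(z'_j-z_j)\conv\eta_j(\gamma([0,1])).
\end{equation}
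Indeed, $\int\eta_j(\varrho)\,d\zeta_j$ is $z'_j-z_j$ times an average of $\eta_j$ along $\gamma$. Conversely, any finite convex combination is attained by moving $\zeta_j$ while $\varrho$ pauses at the relevant points.

Thus (C) holds exactly when $\eta$ is constant along all passages. This means that $\eta$ is constant, since $\delta_0\preceq\rho$ for all $\rho$. Likewise, (O) holds exactly when each hull in \eqref{hull} depends only on the end points of $\gamma$. Under (b), $\eta_j(\gamma([0,1]))=\phi_j([\ell_j(\gamma(0)),\ell_j(\gamma(1))])$, so (b) implies (O).

Fix $j$ and write $G=G_j$. The values of $\int\psi\,d\rho$ form the compact convex set $\Lambda=\conv\psi(K)$. If it is a point, there is nothing to prove. Otherwise, restricting $G$ to the affine hull of $\Lambda$, we may assume that $\Lambda$ has interior points. Let $\mathsf C$ be the closed convex cone generated by the vectors $\psi(z')-\psi(z)$, $z\le z'$. It spans $\R^{d'}$, and it contains $\int\psi\,d(\rho'-\rho)$ whenever $\rho\preceq\rho'$.

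\textbf{Step 1: (O) implies (a).} Let $v$ be interior to $\Lambda$. Take $z_i\le z_i'$ and put $p_i=DG(v)(\psi(z'_i)-\psi(z_i))$ for $i=1,2$. For small $\epsilon_0>0$ we can write $v=\int\psi\,d\rho$ with $\rho-\epsilon_0(\delta_{z_1}+\delta_{z_2})$ a non-negative measure. For $\epsilon\le\epsilon_0$, consider the passage that gradually transfers mass $\epsilon$ from $z_1$ to $z_1'$ and then from $z_2$ to $z_2'$. Compare it with the passage that uses the opposite order. By (O), the two hulls agree. Subtracting $G(v)$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
\[
\conv\{0,p_1,p_1+p_2\}=\conv\{0,p_2,p_1+p_2\}.
\]
If $p_1,p_2$ do not lie on one ray, there is $q$ with $q\cdot p_1>0>q\cdot p_2$. The maximum of $q$ is then $q\cdot p_1$ on the left and is strictly smaller on the right, a contradiction. So (a) holds at interior points, and on all of $\Lambda$ by continuity.

\textbf{Step 2: (a) implies (b).} Let $\|\cdot\|$ be the Euclidean norm. By (a), on $\Lambda$ we have $dG=w\,\omega$, where $w$ is a unit vector and $\omega$ is a $1$-form with
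\[
\omega(v)k=\|DG(v)k\|\qquad\text{for }k\in\mathsf C.
\]
Evaluating on a basis contained in $\mathsf C$ shows that $\omega$ is Lipschitz. Near an interior point where $\omega\ne0$, we have $w=DG\,k/\|DG\,k\|$ for a fixed $k\in\mathsf C$. So $w$ and $\omega$ are $C^1$ there, and
\[
0=d(dG)=dw\wedge\omega+w\,d\omega.
\]
Taking the inner product with $w$ gives $d\omega=0$. On $\{\omega=0\}$, the derivative of the Lipschitz form $\omega$ vanishes a.e. Hence $\omega$ is weakly closed in the interior of $\Lambda$, and $\omega=d\ell$ for some $\ell\in C^1(\Lambda)$. Integration along segments gives
\begin{equation}\label{lip}
\|G(v')-G(v)\|\le\ell(v')-\ell(v)\qquad\text{for }v,v'\in\Lambda\text{ with }v'-v\in\mathsf C.
\end{equation}
In particular, $\ell_j(\rho):=\ell(\int\psi\,d\rho)$ is continuous and non-decreasing.

For $v\in\Lambda$, consider the polygon from $\psi(0)$ through $v$ to $\psi(m,\dots,m)$. Both of its increments lie in $\mathsf C$. By \eqref{lip}, along it $G=\phi_v\circ\ell$ for a Lipschitz function $\phi_v$ on the interval $I=[\ell(\psi(0)),\ell(\psi(m,\dots,m))]$. For $\chi\in C^1(\R)$, the form $\chi(\ell)\,dG$ is closed, because $d\ell\wedge dG=0$. Its integral along the polygon is $\int_I\chi\,d\phi_v$, which is therefore independent of $v$. All $\phi_v$ start at $G(\psi(0))$, so they coincide with one function $\phi_j$. Hence $G=\phi_j\circ\ell$ on $\Lambda$.
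\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(2)--(4)]
Suppose first that \eqref{jump} involves $\varrho$ only through $\ell(\varrho)$ and $d\ell(\varrho)$, where $\ell(\rho)=k\cdot\overline\rho$ with $k\in\R^d_+$. We show that (O) holds. Let $(\zeta,\varrho)$ be an interpolation along $\gamma$, and let $\gamma'$ have the same end points as $\gamma$. The monotone functions $p=\ell\circ\varrho$ and $p'=\ell\circ\gamma'$ have the same range. The increasing diagonals of the rectangles $p^{-1}(l)\times(p')^{-1}(l)$ together form a monotone arc $(\alpha,\alpha')$ from $(0,0)$ to $(1,1)$, and $p\circ\alpha=p'\circ\alpha'$. Thus $(\zeta\circ\alpha,\gamma'\circ\alpha')$ is an interpolation along $\gamma'$ with the same outcome. This proves (3), the sufficiency in (2), and the case $\beta=0$ of (4).

For necessity in (2), suppose the columns of $\kappa$ do not lie on one ray. Choose a Euclidean unit vector $q$ and indices $i,j$ with $q\cdot\kappa_i>0>q\cdot\kappa_j$. Let $\eta_1(x)=(q\cdot x)q$, and let the other columns of $\eta$ vanish. For a passage $\gamma$ starting at $\delta_0$, the solution of \eqref{jump} with $x=z=0$ and $z'=\epsilon\mathbf e_1$ is $\kappa\overline\varrho+O(\epsilon)$, uniformly over interpolations. Therefore
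\[
\sup\big\{q\cdot y:\ y\in\mathcal O(0,0,\epsilon\mathbf e_1;\gamma)\big\}=q\cdot\kappa\overline\gamma(1)+\epsilon\max_sq\cdot\kappa\overline\gamma(s)+O(\epsilon^2).
\]
Consider the passage of Dirac masses that moves by $m\mathbf e_i$ and then by $m\mathbf e_j$. The maximum on the right is strictly larger for it than for the opposite order. So (O) fails.

Finally, let $\beta\ne0$ in (4). Apply (O) with $z=z'$ to the two Dirac passages along the sides of a rectangle. We find that the flows of $\beta V_i$ and $\beta V_j$ commute for times in $[0,m]$, so $[V_i,V_j]=0$. Conversely, if all brackets vanish, every interpolation steers $x$ to
\[
\exp\Big(\sum_j\big(z_j'-z_j+\beta\overline\gamma_j(1)-\beta\overline\gamma_j(0)\big)V_j\Big)x,
\]
which gives (C).
\end{proof}

\section{Conclusion}

For finite fuel and additive Brownian noise, we have found the exact extent to which the jump coefficients of an extended MFG can vary while some jump rule still guarantees equilibria. Single-valued rules reach exactly the models in which the order of jumps is irrelevant. Set-valued rules reach exactly those in which the order of the population's jump does not affect the player's options. Beyond that, every rule fails in some game. We have not addressed unlimited fuel or approximate equilibria.

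\appendix
\section{Continuity of the State and the Cost}

\begin{lemma}\label{lem:cont}
Let $(\xi^k,W^k,Q^k,c^k)\to(\xi,W,Q,c)$ be deterministic, and let $\nu^k_t\to\nu_t$ for a.e.\ $t$ and for $t=T$.
\begin{enumerate}
\item[(1)] We have $s_t(c^k)\to s_t(c)$ if $t=T$ or if $\tau^{-1}(t)$ is a point, hence for all but countably many $t$. In particular $Z^k\to Z$ in $\mathcal Z$. If $c^k$ completes $(Z^k,\mu^k)$ and $\mu^k\to\mu$, then $c$ completes $(Z,\mu)$.
\item[(2)] If $\hat X^k\to\hat X$ uniformly, then the drift integrals in \eqref{state} converge uniformly, and the pathwise costs converge.
\item[(3)] The solutions of \eqref{state} converge uniformly. The same holds for \eqref{jump}, along convergent initial points and uniformly convergent monotone paths.
\end{enumerate}
\end{lemma}

\begin{proof}
(1). We always have $s_T=S$. If $\tau^{-1}(t)$ is a point, then $\tau(s)<t$ for $s<s_t$ and $\tau(s)>t$ for $s>s_t$. For each fixed $s$, these inequalities persist for $\tau^k$ when $k$ is large. This proves the convergence. It follows that $\hat\mu(s_t)=\mu_t$ for a.e.\ $t$ and for $t=T$, and then for all $t$ by right continuity.

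(2). By (1), $(X^k_t,Z^k_t,\nu^k_t)\to(X_t,Z_t,\nu_t)$ for a.e.\ $t$ and for $t=T$. For $F\in\{b,f\}$, it follows that
\[
\sup_u|F(t,X^k_t,Z^k_t,\nu^k_t,u)-F(t,X_t,Z_t,\nu_t,u)|\to0
\]
boundedly for a.e.\ $t$. The limiting integrand, restricted to any $[0,t]$, can be approximated in $L^1(dt;C(U))$ by jointly continuous functions. So its integrals against $Q^k$ converge. The indefinite integrals are equi-Lipschitz, hence converge uniformly. The terminal costs converge by continuity of $g$.

(3). The solutions are relatively compact by \eqref{bound}. Along a convergent subsequence, the drift converges by (2). The Stieltjes integrals converge because their integrands and their monotone integrators converge uniformly. So every limit point solves \eqref{state}, and uniqueness gives the claim. The argument for \eqref{jump} is the same.
\end{proof}

\section{Replacement of Jumps}

\begin{lemma}\label{lem:patch}
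Let $c,c'$ complete the same pair $(z,\mu)$, and let $\hat X$ solve \eqref{state} along $c$. Suppose that, for every non-degenerate $I_t$, the piece $c'|_{I_t}$ steers the first $n$ coordinates of $\hat X(\min I_t)$ to those of $\hat X(\max I_t)$. Then the solution along $c'$ has the same values $X_t$.
\end{lemma}

\begin{proof}
The two curves have the same time component, and they agree outside the union $O$ of the interiors of the $I_t$. Let $\hat X'=\hat X$ outside $O$. On each $I_t$, let $\hat X'$ solve \eqref{jump} along $c'$ from $\hat X(\min I_t)$, with the private coordinates held constant. Then $\hat X'$ is bounded.

Let $A$ and $A'$ be the sums of the last two integrals in \eqref{state} for $(\hat X,c)$ and $(\hat X',c')$, respectively. Both are absolutely continuous. Their derivatives agree a.e.\ outside $O$, since Lipschitz functions that agree on a set have the same derivative a.e.\ on that set. By hypothesis, they have the same increment over each $I_t$. Hence $A=A'$ outside $O$. The drift and noise terms are the same for the two curves, and are constant on each $I_t$. So $\hat X'$ solves \eqref{state} along $c'$, and $\hat X'(s_t)=\hat X(s_t)$ for all $t$.
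\end{proof}

\end{document}
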